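# DELAY-INDEPENDENT RELAXATION OF ASYNCHRONOUS NONOVERLAPPING MULTISPLITTING METHODS FOR HERMITIAN POSITIVE DEFINITE MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A relaxed asynchronous multisplitting algorithm is analyzed in which the processors work on nonoverlapping blocks and read the shared vector again after each of their updates. For every hermitian positive definite matrix, with P-regular splittings of its diagonal blocks, a sufficiently small fixed relaxation parameter gives convergence however long the delays are, provided that no processor stops. With exact block solves, every parameter in $(0,2/17)$ works for all such matrices if there are at most three processors, and no parameter works for all of them if there are four or more. For matrices of condition number at most 33, again with exact solves, the range of parameters that always work shrinks exponentially with the number of processors.

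## 1. INTRODUCTION

We are concerned with the asynchronous solution, by $r\ge2$ processors, of a linear system

$$Ax=b,\tag{1.1}$$

where $A\in\mathbb C^{n\times n}$ is hermitian positive definite.

A multisplitting in the sense of O'Leary and White [18] is given by splittings $A=F_j-G_j$, $1\le j\le r$, and nonnegative diagonal weights $E_j$ whose sum is $I$. In the asynchronous model of Bru, Elsner and Neumann [3], a processor writes its result into a shared vector, reads that vector, and begins its next computation. Let $j_l$ be the processor that makes the $l$th update. We call $\{j_l\}_{l\ge1}$ a *schedule* if every processor occurs in it infinitely often. Let $s(l)$ be the largest $s<l$ with $j_s=j_l$, and put $s(l)=0$ if there is none. With a relaxation parameter $\omega>0$, the iteration is

$$x^{(l)}=(I-E_j)x^{(l-1)}+E_j\big(\omega y+(1-\omega)x^{(s(l))}\big),\qquad j=j_l,\tag{1.2}$$

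where $y$ is obtained from $x^{(s(l))}$ by $q(l,j)\ge1$ local iterations with the $j$th splitting.

Castel, Migallón and Penadés [5] studied (1.2), their Algorithm 5, for hermitian positive definite matrices and P-regular splittings. Assuming bounded delays $l-s(l)$, they proved convergence when the weights are multiples of the identity, and when $q(l,j)\to\infty$. General weights are also treated by Migallón, Penadés and Szyld [16], again by requiring enough local iterations. These hypotheses are costly. Scalar weights, in particular, make every processor compute the whole vector.

We ask whether the parameter $\omega$ can take the place of these hypotheses, and of the bound on the delays as well, when each processor computes only its own unknowns. Partition $A$ into blocks $A_{ij}$, $1\le i,j\le r$, partition vectors accordingly, and let $A_{jj}=M_j-N_j$ be splittings of the diagonal blocks.

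**Algorithm 1.** (RELAXED ASYNCHRONOUS NONOVERLAPPING MULTISPLITTING).

$$
\begin{aligned}
&\text{Choose }x^{(0)}.\ \text{ For }l=1,2,\dots,\text{ with }j=j_l\text{ and }s=s(l)\\
&\qquad y^{(0)}=x_j^{(s)}\\
&\qquad\text{For }k=1\text{ to }q(l,j)\\
&\qquad\qquad M_jy^{(k)}=N_jy^{(k-1)}+b_j-\sum_{i\ne j}A_{ji}x_i^{(s)}\\
&\qquad x_j^{(l)}=\omega y^{(q(l,j))}+(1-\omega)x_j^{(s)},\qquad x_i^{(l)}=x_i^{(l-1)}\quad(i\ne j).
\end{aligned}
$$

For $q(l,j)=1$ this is exactly (1.2), with $E_j$ selecting the $j$th block and with any block diagonal $F_j$ whose $j$th block is $M_j$. For larger $q(l,j)$ it is the two-stage variant, in which the other blocks are frozen during the local iterations. When $N_j=0$ for all $j$ we speak of *exact solves*.

The existing theory suggests a negative answer. If processors may use arbitrarily outdated values, the theorem of Chazan and Miranker [6] shows that no relaxation makes the point Jacobi method converge in all cases unless $A$ is an H-matrix. Results that cover all positive definite matrices impose other conditions:

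- Bertsekas and Tsitsiklis [2], Avron, Druinsky and Gupta [1], and recently Carson and Ma [4] restrict the parameter in terms of a bound on the delays. The last two works also choose the components at random.
- Sun, Hannah and Yin [21] allow unbounded deterministic delays, but adapt the step to each delay.
- Wu, Liu, Magnússon and Johansson [23] use parameters independent of the delays, but need randomly chosen blocks.
- Koloskova, Stich and Jaggi [12] and Mishchenko, Bach, Even and Woodworth [17] analyze gradient methods with the reading rule of (1.2). They remove the largest delay from their bounds by adapting the step, or by assuming uniformly bounded gradients, which excludes (1.1).

We show that the answer for Algorithm 1 is nevertheless affirmative. After the preliminaries of Section 2, we prove in Section 3 that for P-regular local splittings there is an explicit $\omega_0>0$ such that every fixed $\omega\in(0,\omega_0)$ gives convergence for all schedules and all $q(l,j)\ge1$. To our knowledge, no such result was available for general positive definite matrices. For exact solves and $r\le3$ one may take $\omega_0=2/17$.

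In Section 4 we show that no absolute constant exists for $r\ge4$, and that an exponential dependence on $r$ is unavoidable even for well-conditioned matrices. We also show that the result fails for overlapping weights.

## 2. NOTATION AND PRELIMINARIES

We use the inner product $\langle x,y\rangle=y^HAx$. The corresponding vector and operator norms are written $\|\cdot\|$, and $C^*$ is the corresponding adjoint of $C$. The euclidean norm is $\|\cdot\|_2$ and the spectral radius is $\rho(\cdot)$.

Except in Example 4.6, $E_j$ is the diagonal matrix of zeros and ones that selects the $j$th block, and $V_j$ is its range. With $D=\operatorname{diag}(A_{11},\dots,A_{rr})$, the matrix $P_j=E_jD^{-1}A$ is the orthogonal projector onto $V_j$. Its complement $Q_j=I-P_j$ describes an exact solve on block $j$ without delay. For a set $S$ of indices, $P_S$ is the orthogonal projector onto $V_S=\sum_{j\in S}V_j$, and $Q_S=I-P_S$.

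Let $\lambda$ be the smallest eigenvalue of $D^{-1}A$. Then $1/\kappa(A)\le\lambda\le1$, where $\kappa(A)$ is the spectral condition number, and

$$\sum_{j=1}^r\|P_jx\|^2=x^HAD^{-1}Ax\ge\lambda\|x\|^2,\qquad \|E_jx\|^2\le x^HDx\le\lambda^{-1}\|x\|^2.\tag{2.1}$$

The splitting $A_{jj}=M_j-N_j$ is P-regular if $M_j^H+N_j$ is positive definite. In that case $M_j^{-1}N_j$ has norm less than one with respect to the inner product defined by $A_{jj}$; see the proof of [5, Theorem 3.3]. We denote the largest of these $r$ norms by $\theta$. Thus $0\le\theta<1$, and $\theta=0$ for exact solves.

Let $e^{(l)}=x^{(l)}-A^{-1}b$ and $j=j_l$. The local iteration starts with an error equal to the $j$th block of $p_l=P_je^{(s(l))}$. Since $x_j^{(l-1)}=x_j^{(s(l))}$, Algorithm 1 gives

$$d_l:=e^{(l)}-e^{(l-1)}=-\omega(p_l-\zeta_l),\qquad \zeta_l\in V_j,\quad\|\zeta_l\|\le\theta\|p_l\|.\tag{2.2}$$

Our analysis depends on one constant of the sequential method. Let $\gamma$ be the least number such that

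$$\|x-Cx\|^2\le\gamma\big(\|x\|^2-\|Cx\|^2\big)\tag{2.3}$$

for all $x$ and all products $C$ of the $Q_j$, of any length and in any order, *in which at least one index does not occur*. Taking $C=Q_1$ shows that $\gamma\ge1$. Inequalities of this type go back to Halperin [9]. The next two lemmas are versions of known estimates; compare [15] and [20], respectively.

**Lemma 2.1.** *If $r\le3$, then $\gamma\le2$.*

*Proof.* At most two projectors occur in $C$, say $Q_1$ and $Q_2$, with $Q_1$ applied first. Put $y=Q_1x$ and $B=Q_1Q_2Q_1$, so that $0\le B\le I$. Then $Cx$ is $B^ky$ or $Q_2B^ky$ for some $k\ge0$. In the first case,
$$\langle Cx,y\rangle=\langle B^ky,y\rangle\ge\langle B^{2k}y,y\rangle=\|Cx\|^2.$$
In the second case the same holds with the exponents $k+1$ and $2k+1$. Hence $\|y-Cx\|^2\le\|y\|^2-\|Cx\|^2$. Since $\|x-y\|^2=\|x\|^2-\|y\|^2$, the result follows from $\|x-Cx\|^2\le2\|x-y\|^2+2\|y-Cx\|^2$. □

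**Lemma 2.2.** *For every $r\ge2$, $\gamma\le4\lambda^{2-r}$.*

*Proof.* Let $S$ be the set of indices occurring in $C$. Each factor leaves $V_S$ invariant and is the identity on $V_S^\perp$. We prove by induction on $|S|$ that

$$\|x\|^2-\|Cx\|^2\ge\lambda^{|S|-1}\|P_Sx\|^2.\tag{2.4}$$

Equivalently, the restriction of $C$ to $V_S$ has squared norm at most $1-\lambda^{|S|-1}$.

This is clear for $|S|=1$. Otherwise write $C=C''Q_jC'$, where $C'$ has the index set $S'=S\setminus\{j\}$. On $V_S$, the norm of $C$ is at most that of $(C')^*Q_j$. Let $y\in Q_jV_S$. A nontrivial projector and its complement have the same norm [22], so (2.1) gives
$$\|y\|^2=\langle(I-E_j)y,P_{S'}y\rangle\le\lambda^{-1/2}\|y\|\,\|P_{S'}y\|.$$
The induction hypothesis, applied to the reversed product $(C')^*$, now yields $\|(C')^*y\|^2\le(1-\lambda^{|S|-1})\|y\|^2$. This proves (2.4). The lemma follows because $\|x-Cx\|\le2\|P_Sx\|$ and $|S|\le r-1$. □

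**Theorem 2.3.** *For all $k$ and $d$ there is a finite constant $c(k,d)$ such that $\|x-Cx\|_2^2\le c(k,d)(\|x\|_2^2-\|Cx\|_2^2)$ whenever $x\in\mathbb R^d$ and $C$ is a product of euclidean orthogonal projectors onto members of a family of at most $k$ subspaces.*

*Proof.* See Kirchheim, Kopecká and Müller [10]. □

Regarding $\mathbb C^n$ as a real space with inner product $\operatorname{Re}\langle\cdot,\cdot\rangle$, we obtain $\gamma\le c(n,2n)$. This is used only in Corollaries 3.4(c) and 4.5.

**Lemma 2.4.** *If linear maps $B$ and $G$ between Hilbert spaces satisfy $GG^*\le\gamma BB^*$, then $G=BX$ for some $X$ with $\|X\|\le\sqrt\gamma$.*

*Proof.* See Douglas [8]. □

## 3. CONVERGENCE FOR ARBITRARY DELAYS

While one processor computes, only the other $r-1$ change the shared vector. We need to bound their total change independently of the number of their updates. Those updates are themselves delayed and inexact, so (2.3) does not apply to them directly. The following lemma extends it to arbitrary block corrections. The change of variables in its proof is the scattering transformation of the theory of passive systems; see, e.g., [7].

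**Lemma 3.1.** *Let $x_0,\dots,x_\nu\in\mathbb C^n$ satisfy $d_k=x_k-x_{k-1}\in V_{i_k}$, where at least one of $1,\dots,r$ does not occur among $i_1,\dots,i_\nu$. Put $m_k=\frac12P_{i_k}(x_{k-1}+x_k)$. Then, for every $\tau\ge1/2$,*

$$\|x_\nu-x_0\|^2\le\frac{2\gamma}{\tau}\sum_{k=1}^\nu\big(\|m_k\|^2+\tau^2\|d_k\|^2\big).$$

*Proof.* Fix the indices $i_k$, and call any sequence with increments in the spaces $V_{i_k}$ a path. To a path we associate the elements $u,v$ of the external orthogonal sum $\mathcal V=V_{i_1}\oplus\dots\oplus V_{i_\nu}$ given by
$$u_k=\frac{m_k+\tau d_k}{\sqrt{2\tau}},\qquad v_k=\frac{m_k-\tau d_k}{\sqrt{2\tau}}.$$
If primes refer to a second path, then
$$\langle u_k,u_k'\rangle-\langle v_k,v_k'\rangle=\langle m_k,d_k'\rangle+\langle d_k,m_k'\rangle=\langle x_k,x_k'\rangle-\langle x_{k-1},x_{k-1}'\rangle.$$
Summing over $k$, we get

$$\langle x_\nu,x_\nu'\rangle+\langle v,v'\rangle=\langle x_0,x_0'\rangle+\langle u,u'\rangle.\tag{3.1}$$

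Since $\sqrt{2\tau}\,u_k=P_{i_k}x_{k-1}+(\tau+\frac12)d_k$, each pair $(x_0,u)$ determines exactly one path. By (3.1), the map $(x_0,u)\mapsto(x_\nu,v)$ is a linear isometry of the finite-dimensional space $\mathbb C^n\oplus\mathcal V$, and so it is unitary. Writing $x_\nu=Cx_0+Bu$, we conclude that $CC^*+BB^*=I$. Setting $u=0$ shows that
$$C=(I-\beta P_{i_\nu})\cdots(I-\beta P_{i_1}),\qquad\beta=(\tau+\tfrac12)^{-1}\le1.$$

Now $I-\beta P_i=(1-\beta)I+\beta Q_i$. Hence $C^*$ is a convex combination of the identity and of products for which (2.3) holds. For fixed $x$, the expression $\|x-Rx\|^2+\gamma\|Rx\|^2$ is convex in $R$, so (2.3) holds for $C^*$ too. That is,
$$(I-C)(I-C)^*\le\gamma(I-CC^*)=\gamma BB^*.$$
By Lemma 2.4, $I-C=BX$ with $\|X\|\le\sqrt\gamma$.

For the given path put $h=x_\nu-x_0$, and define a second path by $x_0'=h$ and $u'=Xh$. Then $x_\nu'=Ch+BXh=h$. Applying (3.1) to this closed path and itself gives $\|v'\|=\|u'\|\le\sqrt\gamma\|h\|$. Applying it to the two paths gives
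$$\|h\|^2=\langle u,u'\rangle-\langle v,v'\rangle\le\sqrt\gamma\,\|h\|\,(\|u\|+\|v\|).$$
Thus $\|h\|^2\le2\gamma(\|u\|^2+\|v\|^2)$, which is the assertion. □

The next lemma deals with a single update.

**Lemma 3.2.** *Let $0\le\theta<1$ and $0<\omega<2/(1+\theta)$, and put*

$$w=\frac1{\omega(1+\theta)}-\frac12,\qquad\alpha=\frac{2w(1-\theta)}{2w+\theta}.\tag{3.2}$$

*If $\|\zeta\|\le\theta\|p\|$, $d=-\omega(p-\zeta)$ and $m=p+z+d/2$, then*
$$\alpha\|m\|^2+w^2\|d\|^2+2w\operatorname{Re}\langle m,d\rangle\le\|z\|^2.$$

*Proof.* Let $g=(w+\frac12)d$ and $y=p+g$. Then $p=y-g$, $\zeta=y+\theta g$ and $z=m-y+wd$. Therefore
$$\|z\|^2=\|m-y\|^2-2w\operatorname{Re}\langle y,d\rangle+w^2\|d\|^2+2w\operatorname{Re}\langle m,d\rangle.$$
If $\theta=0$, then $y=0$ and $\alpha=1$, and we are done. Otherwise, expanding $\|y+\theta g\|^2\le\theta^2\|y-g\|^2$ gives $(1-\theta)\|y\|^2\le-2\theta\operatorname{Re}\langle y,g\rangle$. This means that
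$$-2w\operatorname{Re}\langle y,d\rangle\ge c\|y\|^2,\qquad c=\frac{2w(1-\theta)}{\theta(2w+1)}.$$
Finally, $\|m-y\|^2+c\|y\|^2\ge\frac c{1+c}\|m\|^2=\alpha\|m\|^2$. □

To state a rate of convergence we divide the schedule into *rounds*. Put $l_0=0$, and let $l_{k+1}$ be the least integer such that every processor occurs among the $j_l$ with $l_k<l\le l_{k+1}$. The lengths of the rounds may be unbounded.

**Theorem 3.3.** *Let $A$ be hermitian positive definite and let the splittings $A_{jj}=M_j-N_j$ be P-regular. Suppose that*

$$0<\omega<\omega_0:=\frac{2\sqrt{1-\theta}}{(1+\theta)\big(1+4(r-1)\gamma\big)}.\tag{3.3}$$

*Then Algorithm 1 converges to $A^{-1}b$ for every schedule, all $q(l,j)\ge1$ and every $x^{(0)}$. Moreover, $\|e^{(l)}\|\le\|e^{(0)}\|$ for all $l$, and with $\delta=1-\omega/\omega_0$,*

$$\|e^{(l)}\|^2\le\frac{2}{\delta\sqrt{1-\theta}}\Big(1-\frac{\delta(1-\theta^2)\,\omega\lambda}{6}\Big)^{\lfloor k/2\rfloor}\|e^{(0)}\|^2,\qquad l\ge l_k.\tag{3.4}$$

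*Proof.* Define $w$ and $\alpha$ by (3.2). From (3.3) we have $w>2$, and so $\frac45(1-\theta)\le\alpha\le1$. Using $(1+t)^{-1/2}\ge1-t/2$ and $\sqrt{1-\theta}\,(1+\theta/2)\le1$, we obtain

$$w\sqrt\alpha\ge\sqrt{1-\theta}\Big(w-\frac\theta4\Big)\ge\sqrt{1-\theta}\Big(w+\frac12\Big)-\frac12=\frac{1+4(r-1)\gamma}{2(1-\delta)}-\frac12\ge\frac{2(r-1)\gamma}{1-\delta}.$$

Put
$$m_l=\tfrac12P_{j_l}(e^{(l-1)}+e^{(l)}),\qquad W_l=\alpha\|m_l\|^2+w^2\|d_l\|^2.$$
If some processor does not occur among $j_{s+1},\dots,j_t$, then Lemma 3.1 with $\tau=w/\sqrt\alpha$ gives

$$\|e^{(t)}-e^{(s)}\|^2\le\frac{2\gamma}{w\sqrt\alpha}\sum_{s<i\le t}W_i\le\frac{1-\delta}{r-1}\sum_{s<i\le t}W_i.\tag{3.5}$$

Let $z_l=P_{j_l}(e^{(l-1)}-e^{(s(l))})$. Then $m_l=p_l+z_l+d_l/2$, and

$$2\operatorname{Re}\langle m_l,d_l\rangle=\|e^{(l)}\|^2-\|e^{(l-1)}\|^2.\tag{3.6}$$

Processor $j_l$ makes no update strictly between $s(l)$ and $l$. Thus (2.2), Lemma 3.2 and (3.5) yield

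$$W_l+w\big(\|e^{(l)}\|^2-\|e^{(l-1)}\|^2\big)\le\|z_l\|^2\le\frac{1-\delta}{r-1}\sum_{s(l)<i<l}W_i.\tag{3.7}$$

A given $i$ satisfies $s(l)<i<l$ for at most $r-1$ values of $l$, one for each processor other than $j_i$. (This count also underlies [12] and [17].) Summing (3.7), we find that for every $t$

$$\delta\sum_{l=1}^tW_l+w\|e^{(t)}\|^2\le w\|e^{(0)}\|^2.\tag{3.8}$$

Hence $\|e^{(t)}\|\le\|e^{(0)}\|$. Also, the tails $R_k=\sum_{l>l_k}W_l$ are finite, with $R_0\le w\|e^{(0)}\|^2/\delta$.

Next we bound the error at the start of a round by $S_k=R_k-R_{k+1}$. Let $l_k<l\le l_{k+1}$. By the definition of a round, (3.5) applies with $s=l_k$ and $t=l-1$, so that $\|e^{(l-1)}-e^{(l_k)}\|^2\le S_k/(r-1)$. By the Cauchy–Schwarz inequality,
$$\|P_{j_l}e^{(l-1)}\|^2=\|m_l-d_l/2\|^2\le\Big(\frac1\alpha+\frac1{4w^2}\Big)W_l\le\frac{17}{16\alpha}W_l.$$
Choose one such $l$ for each processor. Then (2.1) and Minkowski's inequality give
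$$\lambda\|e^{(l_k)}\|^2\le\sum_{j=1}^r\|P_je^{(l_k)}\|^2\le\Big(\sqrt{\frac{17}{16\alpha}}+\sqrt{\frac r{r-1}}\Big)^2S_k\le\frac6\alpha S_k.$$
Thus $w\|e^{(l_k)}\|^2\le\Lambda S_k$, where $\Lambda=6w/(\alpha\lambda)>1$. In particular, $e^{(l_k)}\to0$.

If $k\ge1$ and $l>l_k$, then $s(l)>l_{k-1}$. Summing (3.7) over $l>l_k$ therefore gives $R_k\le\Lambda S_k+(1-\delta)R_{k-1}$. Consequently
$$\delta R_{k-1}\le S_{k-1}+\Lambda S_k\le\Lambda(R_{k-1}-R_{k+1}),$$
and so $R_k\le(1-\delta/\Lambda)^{\lfloor k/2\rfloor}R_0$.

Finally, since the errors at the ends of the rounds tend to zero, (3.6) shows that for $l\ge l_k$
$$\|e^{(l)}\|^2\le\sum_{i>l}2\|m_i\|\,\|d_i\|\le\frac{R_k}{w\sqrt\alpha}.$$
Estimate (3.4) follows, because $\alpha/w\ge(1-\theta)/(w+\frac12)=(1-\theta^2)\omega$. □

For exact solves, the synchronous iteration matrix $I-\omega D^{-1}A$ has the eigenvalue $1-\omega\lambda$. So for $\omega\le\omega_0/2$ the rate per round in (3.4) is within an absolute factor of the synchronous rate per step with the same $\omega$.

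**Corollary 3.4.** *Let $A$ be hermitian positive definite. Algorithm 1 with exact solves converges for every schedule and every $x^{(0)}$ in each of the following cases:*

(a) *$r\le3$ and $0<\omega<2/17$;*

(b) *$0<\omega\le\lambda^{r-2}/(8r)$;*

(c) *$0<\omega<\omega_n:=2/(1+4n\,c(n,2n))$, a bound that depends only on $n$.*

*The same holds for P-regular local splittings and any $q(l,j)\ge1$ if these bounds are multiplied by $\sqrt{1-\theta}/(1+\theta)$.*

*Proof.* Insert Lemma 2.1, Lemma 2.2 or Theorem 2.3 in (3.3). □

We point out that the shared vector need not be read all at once. Suppose that the $l$th update takes block $i$ from $x^{(s_i)}$, where $s(l)\le s_i<l$. Then (2.1) gives
$$\|z_l\|\le\lambda^{-1/2}\sum_{i\ne j_l}\|e^{(l-1)}-e^{(s_i)}\|.$$
Hence (3.7), and with it Theorem 3.3, remains valid if $\gamma$ is replaced by $(r-1)^2\gamma/\lambda$ in (3.3). What separates our setting from that of [6] is that no processor uses data older than its own previous update.

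## 4. DIVERGENT ITERATIONS

In this section $q(l,j)=1$, and Algorithm 1 uses exact solves. Our schedules are periodic repetitions of a finite word containing every processor, so they are regulated in the sense of [5]. We say that an iteration *diverges* if its errors are unbounded for some $x^{(0)}$.

Suppose that the word ends with $j$. At the start of a period, the state of (1.2) is $y=(y_1,\dots,y_r)$, where $y_i\in\mathbb C^n$ is the error of the vector last read by processor $i$. The current error is $y_j$. One period replaces $y$ by $\Phi y$ for some matrix $\Phi$.

**Lemma 4.1.** *Let $\Phi_k$ be the matrices of a sequence of such words, all ending with $j$. Suppose that $\Phi_k\to\Phi$, that $\Phi y$ depends only on $y_j$, and that its $j$th component is $Ty_j$ with $\rho(T)>1$. Then the iteration defined by the $k$th word diverges for all large $k$.*

*Proof.* Put $Zx=(x,\dots,x)$ and $Z'y=y_j$. Then $\Phi=\Phi ZZ'$ and $T=Z'\Phi Z$ have the same nonzero eigenvalues. Choose $t\in(1,\rho(T))$ that is not the modulus of an eigenvalue. Let $\Pi$ and $\Pi_k$ be the spectral projectors of $\Phi$ and $\Phi_k$ for the eigenvalues of modulus greater than $t$.

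Since $\Phi\Pi ZZ'=\Pi\Phi\ne0$, we have $\Pi Z\ne0$. As $\Pi_k\to\Pi$, for large $k$ there is an $e^{(0)}$ with $\Pi_kZe^{(0)}\ne0$. The states $\Phi_k^iZe^{(0)}$, $i\ge0$, are then unbounded. □

**Lemma 4.2.** *Let $A$ be hermitian positive definite and $0<\omega<2$. Let $C$ be a product in which exactly the projectors $Q_i$ with $i\ne j$ occur. If $\|C-\omega P_j\|>1$, then Algorithm 1 diverges for some periodic schedule.*

*Proof.* A run of $k$ consecutive updates by processor $i$ changes the current error $x$ into

$$Q_ix+(1-\omega)^{k-1}P_i(x-\omega y_i),\tag{4.1}$$

which tends to $Q_ix$ as $k\to\infty$. Form a word from runs of length $k$ for the factors of $C$, one update by processor $j$, the same runs in reverse order, and one more update by processor $j$. Lemma 4.1 applies with $T=(C^*-\omega P_j)(C-\omega P_j)$, and $\rho(T)=\|C-\omega P_j\|^2>1$. □

We first show that Corollary 3.4(a) has no analogue for four processors. The nested subspaces in the proof, and the use of powers to imitate their projectors, are due to Paszkiewicz [19] and Kopecká and Müller [13]; see [14, Lemmas 2.1 and 2.2].

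**Theorem 4.3.** *Let $r\ge4$ and $0<\omega<2$. There is a real symmetric positive definite block tridiagonal matrix, whose $r$ diagonal blocks are identity matrices, for which Algorithm 1 diverges with some periodic schedule.*

*Proof.* Uncoupled blocks of order one can be appended, so we take $r=4$. In this proof orthogonality is euclidean, and $\Pi_X$ is the orthogonal projector onto $X$.

Choose an integer $\mu>\pi^2/\omega$ and put $\nu=\mu+3$. Let $Y$ be a plane in $\mathbb R^\nu$, and let $z_0,\dots,z_\mu$ be an orthonormal basis of $Y^\perp$. For $0\le i\le\mu$, let $h_i\in Y$ be the unit vector with polar angle $i\pi/\mu$, and put $H_i=h_ih_i^T$. Then

$$h_0^TH_\mu\cdots H_1h_0=-\cos^\mu(\pi/\mu)\le-1+\frac{\pi^2}{2\mu}<-1+\frac\omega2.\tag{4.2}$$

Let $X_i$ be spanned by $h_0+\epsilon_0z_0,\dots,h_i+\epsilon_iz_i$, where $\epsilon_0=1$ and the positive numbers $\epsilon_1,\dots,\epsilon_\mu$ are chosen successively as follows. For $\epsilon_i=0$ the intersection $X_i\cap Y$ is spanned by $h_i$, so $(\Pi_Y\Pi_{X_i}\Pi_Y)^k\to H_i$. We fix a large $k$, and then take $\epsilon_i>0$ so small that this power remains close to $H_i$. By (4.2), we obtain in this way a product $R'$ of $\Pi_Y,\Pi_{X_1},\dots,\Pi_{X_\mu}$ with $h_0^TR'h_0<-1+\omega/2$.

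Put $X_{\mu+1}=\mathbb R^\nu$ and, for an integer $t\ge2$,
$$B_1=\sum_{i=1}^{\mu+1}t^{2i-2\mu-4}(\Pi_{X_i}-\Pi_{X_{i-1}}),\qquad B_3=\tfrac12(I-\Pi_Y).$$
The powers of $I-B_3$ tend to $\Pi_Y$. For $1\le i\le\mu$, the power of $I-B_1$ with exponent $t^{2\mu+3-2i}$ tends to $\Pi_{X_i}$ as $t\to\infty$. Hence, for large $t$, some product $R$ of factors $I-B_1$ and $I-B_3$, containing both, satisfies $h_0^TRh_0<-1+\omega/2$. With $g=(h_0+z_0)/\sqrt2$ we have
$$B_1g=0,\qquad h_0^T(R-\omega gg^T)h_0<-1.$$

Consider the following $3\nu\times\nu$ matrices with orthonormal columns:
$$J=\begin{bmatrix}B_1^{1/2}\\B_3^{1/2}\\(I-B_1-B_3)^{1/2}\end{bmatrix},\qquad U_1=\begin{bmatrix}I\\0\\0\end{bmatrix},\qquad U_3=\begin{bmatrix}0\\I\\0\end{bmatrix}.$$
Let the columns of $U_2$ be an orthonormal basis of the orthogonal complement of the range of $J$, and let $U_4=Jg$. Then $U_1^TU_3$, $U_1^TU_4$ and $U_2^TU_4$ vanish. The projectors $\hat Q_j=I-U_jU_j^T$ satisfy $\hat Q_2\hat Q_j\hat Q_2=J(I-B_j)J^T$ for $j=1,3$. Thus some product $\hat C$ of $\hat Q_1,\hat Q_2,\hat Q_3$ equals $JRJ^T$, and
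$$\hat T=\hat C-\omega U_4U_4^T=J(R-\omega gg^T)J^T$$
satisfies $\|\hat T\|_2>1$.

Let $U=[U_1\ U_2\ U_3\ U_4]$. The matrix $\hat T$ leaves the range of $U$ invariant and is the identity on its orthogonal complement. So $\|\hat TUx\|_2>\|Ux\|_2$ for some $x$.

For $0<\eta<1$, the matrix $A_\eta=(1-\eta)U^TU+\eta I$ has the form stated in the theorem, and its projectors are $P_j=E_jA_\eta$. Let $T_\eta=C-\omega P_4$, where $C$ is the same word in the $Q_j$ as $\hat C$ is in the $\hat Q_j$. At $\eta=0$ we have $UP_j=U_jU_j^TU$, and hence $UT_0=\hat TU$. Therefore $(T_\eta x)^TA_\eta T_\eta x>x^TA_\eta x$ holds at $\eta=0$, and by continuity for small $\eta>0$. Lemma 4.2 completes the proof. □

For $\omega\ge2$ convergence already fails when $A=I$. Thus a parameter that works for all positive definite matrices and all schedules exists if and only if $r\le3$. Note that in Theorem 4.3 the matrix $2I-A$ is similar to $A$. The Jacobi splitting is therefore P-regular, and the synchronous method converges without relaxation.

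The next result shows that the exponential dependence on $r$ in Corollary 3.4(b) cannot be removed. Its proof uses a zigzag path in the spirit of Klee and Minty [11].

**Theorem 4.4.** *Let $L\ge3$ and $r=8L+2$. There is a real symmetric matrix of order $r$, with eigenvalues in $[1,33]$, such that for every $\omega\in(2^{3-L},2)$ Algorithm 1 with one unknown per processor diverges for some periodic schedule.*

*Proof.* Denote the first and last unknowns by $x_1$ and $x_r$. Denote the others by $x_{k,i}$, where $1\le k\le L$ is called the level and $1\le i\le8$. With $\epsilon_i=(-1)^{i-1}$, define
$$\sigma_0=x_1,\qquad\sigma_k=\sum_{i=1}^8x_{k,i},\qquad\tau_k=\sum_{i=1}^8\epsilon_ix_{k,i},$$
and let $A$ be given by
$$x^TAx=\|x\|_2^2+2\sum_{k=1}^L(\tau_k-\sigma_{k-1})^2+(x_r-\sigma_L)^2.$$
The coefficient vectors of the $L+1$ linear forms in parentheses are mutually orthogonal in the euclidean sense, with squared lengths at most 16. Hence the eigenvalues of $A$ lie in $[1,33]$. On the subspace where $x_r=0$ and $\sigma_{k-1}=2\tau_k$ for all $k$, we have

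$$
\begin{gathered}
(Ax)_1=2x_1,\qquad(Ax)_r=-\sigma_L,\\
(Ax)_{k,i}=x_{k,i}-2\epsilon_i\tau_k+\sigma_k=\sum_{i'\ne i}(1-2\epsilon_i\epsilon_{i'})x_{k,i'}.
\end{gathered}\tag{4.3}
$$

We define a polygonal path $x(t)$, $0\le t\le4^L$, in this subspace. Start with $\sigma_L=t$. Given $\sigma_k\in[0,4^k]$, put $c_k=4^k/8$ and
$$x_{k,i}=\min\{c_k,\max\{0,\sigma_k-(i-1)c_k\}\},\qquad\sigma_{k-1}=2\tau_k.$$
As $\sigma_k$ crosses $[0,4^k]$ once, the eight unknowns of level $k$ move one at a time, and $\sigma_{k-1}$ crosses $[0,4^{k-1}]$ eight times. So the path has $\nu=8^L$ segments. On each segment $x_1$ crosses $[0,1]$ and exactly one unknown of each level moves.

Whenever $x_{k,i}$ moves, the preceding unknowns of its level equal $c_k$ and the following ones are zero. By (4.3), $(Ax)_{k,i}$ then has a value $\beta_{k,i}$ that does not depend on $t$. Complete these numbers to a vector $\beta$ by $\beta_1=1$ and $\beta_r=-4^L/2$. Let $y_0,\dots,y_\nu$ be the vertices of the translated path $x(t)-A^{-1}\beta$.

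Let $S_l$ be the set of unknowns that move on the $l$th segment, and let $d_l=y_l-y_{l-1}\in V_{S_l}$. By (4.3) and the choice of $\beta$, the vector $A(y_{l-1}+y_l)$ vanishes on $S_l$. The only component of $Ad_l$ in $S_l$ that does not vanish is the first, which is twice that of $d_l$. Also $(Ay_0)_r=-(Ay_\nu)_r=4^L/2$, and the last diagonal entry of $A$ is 2. With $p=P_ry_0$, these facts give
$$P_{S_l}y_{l-1}=-d_l/2,\qquad\|d_l\|^2=2,\qquad P_ry_\nu=-p,\qquad\|p\|^2=16^L/8.$$

Now put $C_0=I$, $C_l=Q_{S_l}\cdots Q_{S_1}$ and $f_l=C_ly_0-y_l$. Then $f_0=0$ and $f_l=Q_{S_l}f_{l-1}-d_l/2$, where the two terms are orthogonal. Therefore
$$\|f_\nu\|^2+\sum_{l=1}^\nu\|P_{S_l}f_{l-1}\|^2=\frac\nu2,$$
and consequently
$$\|y_0\|^2-\|C_\nu y_0\|^2=\sum_{l=1}^\nu\|P_{S_l}f_{l-1}-d_l/2\|^2\le2\nu-2\|f_\nu\|^2.$$
Since $C_\nu y_0=y_\nu+f_\nu$ and $\langle y_\nu,p\rangle=-\|p\|^2$, it follows that
$$
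\begin{aligned}
\|(C_\nu-\omega P_r)y_0\|^2&=\|C_\nu y_0\|^2+2\omega\|p\|^2+\|f_\nu-\omega p\|^2-\|f_\nu\|^2\\
&\ge\|y_0\|^2+2\big(\omega\,16^L/8-8^L\big).
\end{aligned}
$$
Thus $\|C_\nu-\omega P_r\|>1$ when $\omega>2^{3-L}$.

By (2.4), each $Q_{S_l}$ is the limit of the powers of $\prod_{j\in S_l}Q_j$. The strict inequality therefore holds for some product of $Q_1,\dots,Q_{r-1}$ in which all of them occur, and Lemma 4.2 applies. □

Appending uncoupled unknowns covers the remaining values of $r$. So for $r\ge26$, the supremum of the parameters that work for all schedules and all positive definite matrices with $\kappa(A)\le33$ lies between
$$\frac{33^{2-r}}{8r}\qquad\text{and}\qquad2^{3-\lfloor(r-2)/8\rfloor}.$$
We have not determined the best base of this exponential, nor the best constant for three processors.

Lemma 4.1 also shows that positive definiteness is necessary. This gives an asynchronous counterpart of the Ostrowski–Reich theorem.

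**Corollary 4.5.** *Let $A$ be a nonsingular hermitian matrix of order $n$ with positive definite diagonal blocks, and let $0<\omega<\omega_n$. Algorithm 1 with exact solves converges for every schedule and every $x^{(0)}$ if and only if $A$ is positive definite.*

*Proof.* Sufficiency is Corollary 3.4(c). Suppose that $A$ is not positive definite. The matrices $P_j=E_jD^{-1}A$ are still idempotent, so (4.1) remains valid. Long runs of the processors $1,\dots,r$ give in the limit the block Gauss–Seidel matrix $T=Q_r\cdots Q_1=I-F^{-1}A$, where $F$ is the block lower triangular part of $A$.

The matrix $H=A-T^HAT=(F^{-1}A)^HD(F^{-1}A)$ is positive definite, so $T$ has no eigenvalue of modulus one. If $\rho(T)<1$, then $A=\sum_{k\ge0}(T^H)^kHT^k$ would be positive definite. Hence $\rho(T)>1$, and Lemma 4.1 applies. □

Scalar weights, treated in [5], and nonoverlapping weights, treated here, both admit parameters that do not depend on the delays. Our last example shows that intermediate weights need not.

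**Example 4.6.** Consider (1.2) with
$$A=\begin{bmatrix}1&7&1\\7&50&8\\1&8&3\end{bmatrix},\qquad F_1=F_2=F_3=F=2\operatorname{diag}(1,50,3),$$
$$E_1=\operatorname{diag}(\tfrac12,1,0),\qquad E_2=\operatorname{diag}(0,0,1),\qquad E_3=\operatorname{diag}(\tfrac12,0,0).$$
The leading principal minors of $A$ all equal one. The splitting is P-regular, since $F^{-1}A$ has positive eigenvalues with sum $3/2$.

Let $0<\omega<2$. The nonzero eigenvalues of $E_jF^{-1}A$ lie in $(0,3/4]$. Hence a long run of processor $j$ solves, in the limit, the equations for the unknowns to which $E_j$ gives positive weight.

Take a long run of processor 2, then a long run of processor 1, and then one update by processor 3. If the error at the start of the period is $a=(a_1,a_2,a_3)^T$ and $\phi=(a_1+8a_2)/3$, the two runs produce $(-6\phi,\phi,-\phi)^T$ in the limit. Thus
$$Ta=\Big(-3\phi+\frac{a_1}2-\frac\omega4(a_1+7a_2+a_3),\ \phi,\ -\phi\Big)^T.$$
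The restriction of $T$ to the invariant plane $a_3=-a_2$ has determinant $(8-\omega)/6>1$. By Lemma 4.1, for every $\omega\in(0,2)$ this multisplitting diverges with some periodic schedule.
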